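\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\bp}{\beta_{\mathrm{pos}}}
\newcommand{\bn}{\beta_{\mathrm{neg}}}

\title{On Auditing the Reweighing Classifier under Data Bias:\\ A Sharp Threshold for the Number of Retrainings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharma, Deshpande \& Shah (2023) audit fair classifiers by retraining them on a grid of injected data biases, and find the reweighing classifier to be stable. We determine how much any such audit can certify about its worst expected test error under under-representation bias. Our learner exactly minimizes the reweighed error on $n$ samples over an unknown class of bounded pseudo-dimension. The smallest label--group subgroup is $\alpha\le 1/2$ times as likely as the largest. An audit must bound the worst error over a range of biases from above, without exceeding $C$ times the worst error over a somewhat larger range, plus $\epsilon$. We prove that:
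(1) For $C=1/\alpha^2$, a number of retrainings independent of $n$ suffices.
(2) For every $1\le C<1/\alpha^2$, a wide enough range and a small enough $\epsilon$, the worst-case number of retrainings is $\Theta(n)$, the same as for an arbitrary black box. This lower bound uses randomized classifiers. For deterministic classifiers and audits that train on fresh biased samples, we prove $\Omega(\sqrt{n/\log n})$.
(3) Without the reweighing step, a number independent of $n$ suffices even for $C=1$.
\end{abstract}

\section{Introduction}

Fair classifiers are often trained on data that under-represents the group they are meant to protect. The amount of under-representation is rarely known, so we would like to know before deployment that a training method works for every plausible amount.

Sharma et al.~\cite{sharma} propose to check this by injection. Using the bias model of Blum \& Stangl~\cite{blum}, they thin out the positive and negative examples of the underprivileged group at rates $\bp,\bn\in\{0.1,\dots,1\}$. They retrain at all $100$ settings and read a uniform heatmap of test errors as a sign of stability. The reweighing classifier of Kamiran \& Calders~\cite{kamiran} does well on this test. They support the finding with a bound of $16/\alpha^3$ on its approximation factor when one subgroup is thinned, where $\alpha$ is the subgroup imbalance. They also recommend the pipeline as a test suite for fairness toolkits.

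A test suite is useful to the extent that it speaks for the settings it did not try. So we ask: \emph{How many retrainings does it take to certify the worst error over a whole range of biases?} A finer grid or an adaptive search might be expected to give any desired precision, at a cost that does not grow with the size of the training set. We show that this is true for ordinary empirical risk minimization (ERM) and false for reweighing.

\paragraph{Our Contributions:} We study exact minimization on $n$ samples over an unknown class of bounded pseudo-dimension. An audit may overestimate by a factor $C$ and an additive $\epsilon$, relative to a somewhat larger range of biases.
\begin{itemize}
\item Let $\alpha\le1/2$ and $C<1/\alpha^2$. For a wide enough range and small $\epsilon$, auditing reweighing takes $\Omega(n)$ retrainings in the worst case over classes of randomized classifiers. The auditor may know the distribution, choose arbitrary training sets adaptively, and inspect every trained model. For deterministic classifiers and audits that use fresh biased samples, the bound is $\Omega(\sqrt{n/\log n})$ (Theorem~\ref{thm:lower}).
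\item The threshold $1/\alpha^2$ and the order $n$ are both optimal. A constant number of retrainings suffices at $C=1/\alpha^2$, and $O(n)$ suffice for any learner at $C=1$ (Theorem~\ref{thm:upper}).
\item The difficulty is caused by the fairness intervention. Unweighted ERM over the same classes can be audited at $C=1$ with a constant number of retrainings (Theorem~\ref{thm:upper}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines audits. Section~\ref{sec:example} gives a small example, Section~\ref{sec:theorems} states the theorems, and Section~\ref{sec:discussion} discusses their use. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Bias injection as a test of fair learners is due to Sharma et al.~\cite{sharma} and Akpinar et al.~\cite{akpinar}. Both develop the test experimentally. Theoretical work in this setting asks when fairness constraints recover the best classifier~\cite{blum,maity,howfar}. Like Maity et al.~\cite{maity}, we represent a classifier by its vector of subgroup risks, so that bias changes a linear objective. We know of no earlier bound on the number of retrainings that a bias-injection audit needs.

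The closest impossibility results are those of Kim \& Barber~\cite{kim} and Luo \& Barber~\cite{luo}. They test stability under the deletion of one sample. With limited data from an unknown distribution, they show that exhaustive search is essentially the only test valid for all algorithms. Luo \& Barber suggest studying algorithms whose mechanism is partly known. Our setting is of that kind, for a different notion of stability: the distribution and the training rule are known, and only the hypothesis class is hidden. Hiding one bad input among many is a standard method for oracle lower bounds~\cite{nemirovski}, and we use it too. The work lies in hiding it inside an exact minimizer, which our upper bounds show to be impossible for ERM, and impossible for reweighing beyond the factor $1/\alpha^2$.

Work on the complexity of fairness auditing~\cite{yan,ajarra} estimates the disparity of a trained model or of its updates. Work in multiobjective optimization~\cite{helfrich} uses weighted-sum calls to approximate the optimal value for every weight vector. We need a different quantity, namely how a minimizer for the training weights performs under the test weights.

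\section{Audit Setup}\label{sec:setup}

Let $D$ be a distribution of features $X$, label $Y\in\{0,1\}$ and group $S\in\{0,1\}$, where $S=0$ is underprivileged. We list the subgroups $(y,s)$ in the order $10,11,00,01$. Their probabilities form a vector $p$, and the \emph{imbalance} is $\alpha=\min p_{ys}/\max p_{ys}>0$. For example, $\alpha\le1/2$ whenever one label or one group is at least twice as common as the other.

A classifier $f$ maps features to a probability of predicting $1$. It is deterministic if its values lie in $\{0,1\}$. Its \emph{profile} $x(f)\in[0,1]^4$ has entries $x_{ys}=\mathbb E[\,|f(X)-y|\mid Y=y,S=s]$. Its test error and equalized odds violation are
\[
\err(f)=p\cdot x,\qquad \mathrm{EODDS}(f)=\tfrac12|x_{10}-x_{11}|+\tfrac12|x_{00}-x_{01}|.
\]
For $\beta=(\bp,\bn)\in(0,\infty)^2$, the biased distribution $D_\beta$ keeps the law of $X$ within each subgroup. Its subgroup probabilities are proportional to $(\bp p_{10},p_{11},\bn p_{00},p_{01})$.

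The \emph{reweighing learner} gives each example in subgroup $(y,s)$ the weight
\[
\widehat\Pr(Y=y)\,\widehat\Pr(S=s)\big/\widehat\Pr(Y=y,S=s),
\]
and minimizes the weighted empirical error over a class $\mathcal F$. \emph{ERM} uses equal weights. We assume that minimizers exist, that ties are broken by an arbitrary fixed rule, and that the usual measurability conditions hold. On $D_\beta$, the reweighed objective is proportional to $w(\beta)\cdot x(f)$, where
\begin{equation}\label{eq:w}
w=(ab,\,a,\,b,\,1),\qquad
a=\frac{\bp p_{10}+p_{11}}{\bn p_{00}+p_{01}},\qquad
b=\frac{\bp p_{10}+\bn p_{00}}{p_{11}+p_{01}}.
\end{equation}
Here $a$ is the odds of $Y=1$ and $b$ is the odds of $S=0$. On a sample containing all four subgroups, the objective has the same form with empirical odds and profiles. The Jacobian determinant of $\beta\mapsto(a,b)$ is positive, because $\partial a/\partial\bn$ is negative and the other three partial derivatives are positive.

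Let $F(\beta)$ be the learner's expected test error after training on $n$ independent samples from $D_\beta$. For a set $R$ of biases, let $W(R)=\sup_{\beta\in R}F(\beta)$. Given $\tau\in(0,1)$, the \emph{target range} is $R=[\tau,1]^2$ and the \emph{stress range} is $R^+=[\tau/2,2]^2$.

The auditor knows $D$, $n$, the training rule, and a bound $V$ on the pseudo-dimension of $\mathcal F$. It does not know $\mathcal F$. In one \emph{run}, it submits any finite training set and receives the trained classifier. It may be adaptive and randomized. A \emph{$(C,\epsilon)$-audit} outputs $\widehat W$ such that, for every admissible learner, with probability at least $2/3$,
\begin{equation}\label{eq:audit}
W(R)\ \le\ \widehat W\ \le\ C\,W(R^+)+\epsilon .
\end{equation}
The first inequality makes the certificate valid. The second rules out needless pessimism, while letting the auditor hold failures just outside $R$ against the learner. A \emph{sampling audit} submits only fresh samples of size $n$ from $D_\beta$, for $\beta\in R^+$ of its choice. We count runs in the worst case. Asymptotic notation refers to $n\to\infty$ with the other parameters fixed.

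\section{Hidden Instability of Reweighing: An Example}\label{sec:example}

Three classifiers are enough to defeat the $10\times10$ grid. Take $p=(10,1,1,10)/22$, infinite training data, and a class with profiles
\[
(0,\ 0.4,\ 0,\ 0),\qquad (0,\ 0,\ 0.4,\ 0),\qquad (1,\ 0,\ 0,\ 0.0399).
\]
The first two have error $1.8\%$ and EODDS $0.2$. The third has error $47.3\%$ and EODDS $0.52$. Write $m=\min(a,b)$ and $M=\max(a,b)$. The third objective value minus the smaller of the first two is
\[
ab+0.0399-0.4m=(m-0.2)^2+m(M-m)-10^{-4}.
\]
So the third classifier can be chosen only if $a,b\in[0.19,0.211]$.

On the grid $\{0.1,\dots,1\}^2$, we have $a\ge3/11$ when $\bp\ge0.2$, and $b\le2/11$ when $\bp=0.1$. Hence all $100$ cells show exactly the same error and the same EODDS. At $\beta=(0.12,1)$, however, $a=b=0.2$. The third classifier is then the unique minimizer, and the error is about $26$ times larger.

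A finer grid would find this spike, and sampling noise would blur it when $n$ is small. The next section accounts for both effects.

\section{Audit Theorems for Reweighing Classifier}\label{sec:theorems}

\begin{theorem}\label{thm:lower}
Let $0<\alpha\le1/2$, $1\le C<1/\alpha^2$ and $V\ge5$. There are a distribution $D$ with imbalance $\alpha$ and constants $\tau_0,\epsilon_0>0$ such that the following hold for all $\tau\le\tau_0$ and $\epsilon\le\epsilon_0$.
\begin{enumerate}
\item[(a)] Every $(C,\epsilon)$-audit of the reweighing learner needs $\Omega(n)$ runs.
\item[(b)] If $\mathcal F$ is promised to contain only deterministic classifiers, every sampling $(C,\epsilon)$-audit needs $\Omega(\sqrt{n/\log n})$ runs.
\end{enumerate}
Both statements remain true if $R^+$ is replaced by any larger compact subset of $(0,\infty)^2$.
\end{theorem}

Appendix~\ref{app:lower} contains the proof. We build a class on which reweighing has the same test error at every bias. We then add one poor classifier that wins near a secret setting of $\beta$. In part (a), each run reveals it with probability $O(1/n)$.

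\begin{remark}\label{rem:size}
The hidden failure is large. As the parameters of the construction tend to zero, the error jumps from $\alpha^2/(2+2\alpha)$ to $1/(2+2\alpha)$, and EODDS jumps from at most $\alpha/2$ to $1/2$. Extreme bias is not needed either. For $\alpha=0.1$ and the range $\tau=0.1$ used in~\cite{sharma}, both lower bounds hold with $C=25$ and small $\epsilon$.
\end{remark}

\begin{theorem}\label{thm:upper}
Fix $\tau\in(0,1)$, $\epsilon>0$, $V$, and any $D$ with imbalance $\alpha$. The following sampling audits exist, with constants depending only on $\alpha,\tau,\epsilon,V$.
\begin{enumerate}
\item[(a)] A $(1,\epsilon)$-audit with $O(n)$ runs, valid for every learner.
\item[(b)] A $(1,\epsilon)$-audit of ERM with $O(1)$ runs.
\item[(c)] If $\alpha\le1/2$, a $(1/\alpha^2,\epsilon)$-audit of the reweighing learner with $O(1)$ runs.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Runs near a setting $\beta$ give upper bounds on $g\cdot x$ at $\beta$ for every $g$ in the span of the training weights and their derivatives in $\beta$. For ERM, this span contains the test weights $p$. For reweighing, it is the hyperplane orthogonal to $(1,-b,-a,ab)$, which usually misses $p$. Replacing $p$ by a vector in this hyperplane costs a factor $\max(\rho,1/\rho)$, where
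\begin{equation}\label{eq:rho}
\rho(\beta)=\frac{p_{10}+ab\,p_{01}}{b\,p_{11}+a\,p_{00}}.
\end{equation}
We show that this factor is at most $1/\alpha^2$, however severe the under-representation.

Together, the theorems locate the transition exactly. For $\alpha\le1/2$ and small enough $\tau$ and $\epsilon$, the worst-case cost of auditing reweighing is $\Theta(n)$ if $1\le C<1/\alpha^2$, and $O(1)$ if $C\ge1/\alpha^2$. For sampling audits of deterministic classes, the cost passes from unbounded to bounded at the same factor.

\section{Discussion}\label{sec:discussion}

\subsection{Label Bias and Other Fair Classifiers}

Theorem~\ref{thm:lower}(a) allows arbitrary training sets, so probing with flipped labels does not help an auditor meet \eqref{eq:audit}. We do not claim that our stable class is also stable under label bias. An auditor allowed to reject it for that reason would be solving a different problem.

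The exponentiated gradient reduction~\cite{agarwal} is another method found stable in~\cite{sharma}. Its idealized form is easy to audit, because of the known fact that equalized odds does not depend on subgroup proportions (see, e.g.,~\cite{asiaee}).

\begin{proposition}\label{prop:eo}
Suppose that a learner has infinite data and minimizes the error on $D_\beta$ among the members of $\mathcal F$ that satisfy equalized odds exactly. Then $W(R)\le\max\{F(\tau/2,1),F(1,\tau/2)\}$.
\end{proposition}

The short proof is in Appendix~\ref{app:eo}. Thus two methods with equally flat heatmaps can deserve very different degrees of confidence.

\subsection{Practical Recommendations}

A dashboard should report what its heatmap certifies for each method. For reweighing, the proof of Theorem~\ref{thm:upper}(c) works with $C=\max_{\beta\in R}\max(\rho,1/\rho)$, for any imbalance. This factor depends only on $\tau$ and the four subgroup probabilities, so it can be displayed next to the heatmap. It applies once the grid is fine enough and $n$ is large enough for the chosen $\epsilon$. The grid should also extend beyond the range to be certified, including some over-sampling.

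\section{Conclusion}

Bias injection certifies the worst error of ERM to any additive precision, relative to a larger stress range, at a cost independent of the sample size. For reweighing with $\alpha\le1/2$, the best factor certifiable at such a cost for all distributions, ranges and precisions is exactly $1/\alpha^2$.

Our lower bounds use specially built classes and exact minimization of the classification error. They do not show that logistic regression has hidden spikes on the usual benchmarks. We also leave open the threshold for $\alpha>1/2$, and the gap between $\sqrt{n/\log n}$ and $n$ for sampling audits of deterministic classes.

\appendix

\section{Proofs}

We use two published results.

\emph{Uniform convergence}~\cite{anthony}. Take a class of $[0,1]$-valued functions of pseudo-dimension at most $V$, and $m\ge2$ independent samples. With probability at least $1-m^{-2}$, all empirical means are within $O_V(\sqrt{\log m/m})$ of their expectations. Apply Hoeffding's inequality to the subgroup counts, and then this bound within each subgroup. Uniformly for $\beta$ in a compact subset of $(0,\infty)^2$, with probability $1-O(n^{-2})$, all subgroups are present and
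\begin{equation}\label{eq:uc}
\sup_{f}\big|\widehat w\cdot\widehat x(f)-w(\beta)\cdot x(f)\big|=O\big(\sqrt{\log n/n}\big).
\end{equation}
The same holds for the suitably scaled objective of ERM, with $w(\beta)=(\bp p_{10},p_{11},\bn p_{00},p_{01})$.

\emph{Median elimination}~\cite{evendar}. Given $N$ distributions on $[0,1]$, $O(N/\epsilon^2)$ adaptive samples suffice to find, with probability at least $5/6$, one whose mean is within $\epsilon$ of the largest.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The distribution.}
Let $p=(1,\alpha,\alpha,1)/(2+2\alpha)$. Let $X=(2Y-1)(e_{YS},T)\in\mathbb R^5$, where $e_{ys}\in\mathbb R^4$ is the indicator of the subgroup and $T$ is an independent uniform variable on $[0,1]$. The feature space is the support of $X$. Every $x\in[0,1]^4$ is the profile of two classifiers.
\begin{itemize}
\item The \emph{randomized} one reads $(y,s)$ from $X$ and predicts $1-y$ with probability $x_{ys}$.
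\item The \emph{deterministic} one is the halfspace $\mathbf 1[(-x,1)\cdot X>0]$.
\end{itemize}
Each of these two families has pseudo-dimension at most $5$.

\paragraph{Profiles as polynomials.}
Take $0<t\le1/8$ and $0<\eta\le1/10$, to be fixed below. At $\beta=(t,t)$ we have $b=t$ and $a=a_0:=(t+\alpha)/(1+\alpha t)\le5/8$. Put $A=a/a_0$ and $B=b/t$. Identify the polynomial $P=c_1AB+c_2A+c_3B+c_4$ with the profile $x=(c_1,\ tc_2,\ a_0c_3,\ a_0tc_4)$. Then
\begin{equation}\label{eq:poly}
w\cdot x=a_0t\,P(A,B),\qquad \err(P)=p_{10}\,(c_1+\alpha t c_2+\alpha a_0c_3+a_0tc_4).
\end{equation}
So the population objective is minimized by the polynomial with the smallest value at $(A,B)$.

Let $\lambda=1+\eta$. For $z=(r,\theta)$, define
\[
u_\theta=\frac A\theta+\theta B,\qquad v_r=\frac{AB}{r}+r,\qquad H_z=(1-\eta)v_r+\eta u_\theta,
\]
\[
U=\{u_\theta:\tfrac12\le\theta\le\lambda\}\cup\{3A,\ \lambda B+1/\lambda\}.
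\]
Put $E_0=\max_{u\in U}\err(u)$ and $E_1=p_{10}(1-\eta)/(1+\eta)$. As $t,\eta\to0$, \eqref{eq:poly} gives $E_0\to\alpha^2p_{10}$ and $E_1\to p_{10}$. Since $C<\alpha^{-2}$ and $\alpha^{-2}\ge4$, we can fix $t,\eta$ so that
\begin{equation}\label{eq:gap}
(1-\eta)E_1>CE_0,\qquad E_1\ge2E_0.
\end{equation}
Fix any $\tau_0\in(0,t)$, and let $\epsilon_0=((1-\eta)E_1-CE_0)/2$.

We also use the coordinates $\bar r=\sqrt{AB}$ and $\bar\theta=\sqrt{A/B}$, in which
\begin{equation}\label{eq:amgm}
v_r-2\bar r=\frac{(\bar r-r)^2}{r},\qquad u_\theta-2\bar r=\frac{\bar r\,(\bar\theta-\theta)^2}{\bar\theta\,\theta}.
\end{equation}
Choose $0<\xi\le\eta/2$ so small that every $(\bar r,\bar\theta)\in[1-2\xi,1+2\xi]^2$ arises from some $\beta\in[\tau_0,1]^2$ and satisfies
\begin{equation}\label{eq:local}
3A>2\bar r,\qquad \lambda B+1/\lambda>2\bar r.
\end{equation}
This is possible by the inverse function theorem, and because \eqref{eq:local} holds at $A=B=1$. Let $J=[1-\xi,1+\xi]$. For $z\in J^2$, let $\beta_z\in[\tau_0,1]^2$ be a setting at which $(\bar r,\bar\theta)=z$.

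\paragraph{The classes.}
Let $0<\delta\le1/20$. For $z\in J^2$, the polynomials $H_z$ and $H_z\pm\delta$ have profiles in $[0,1]^4$, as do the members of $U$. The coefficient of $AB$ alone shows that $H_z$ and $H_z\pm\delta$ have error at least $E_1$.

For each $u\in U$ and $z\in J^2$, exactly one mixture $(1-\gamma)u+\gamma H_z$ has error $E_0$, and it has $0\le\gamma\le E_0/E_1\le1/2$. Let $\Phi$ be the set of these mixtures. Define the compact classes
\[
K_0=\Phi\cup\{H_{z'}+\delta:z'\in J^2\},\qquad K_z=K_0\cup\{H_z-\delta\}.
\]
The members $H_{z'}+\delta$ are decoys. They keep unusual training sets from exposing $H_z-\delta$.

\begin{proposition}\label{prop:hide}
There are constants $c,L>0$, independent of $z$ and $\delta$, such that the following hold for all small $\delta$.
\begin{enumerate}
\item[(i)] For all $A,B>0$ and $z\in J^2$, we have $\min_{P\in\Phi}P(A,B)\le H_z(A,B)$.
\item[(ii)] If $z\in J^2$ and $\|(\bar r,\bar\theta)-z\|\le c\sqrt\delta$, then $H_z(A,B)-\delta\le\min_{P\in K_0}P(A,B)-\delta/2$.
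\item[(iii)] For every linear functional $\Lambda$ on these polynomials with $\Lambda(1)=1$, and $z$ uniform in $J^2$,
\[
\Pr_z\Big[\Lambda(H_z)\le\min_{P\in K_0}\Lambda(P)+2\delta\Big]\le L\delta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We first find a member of $U$ whose value at $(A,B)$ is at most that of $v_r$.
\begin{itemize}
\item If $\bar\theta<1/2$, then $3A=3\bar r\bar\theta<2\bar r\le v_r$.
\item If $1/2\le\bar\theta\le\lambda$, then $u_{\bar\theta}=2\bar r\le v_r$.
\item If $\bar\theta>\lambda$ and $A\ge\lambda r$, then $v_r\ge\lambda B+r\ge\lambda B+1/\lambda$, because $r\ge1-\eta/2\ge1/\lambda$.
\item If $\bar\theta>\lambda$ and $A<\lambda r$, then $B<A/\lambda^2<r/\lambda$. Hence $v_r-u_\lambda=(A-\lambda r)(B-r/\lambda)/r>0$.
\end{itemize}
Since $u_\theta\in U$ as well, some $u\in U$ has $u(A,B)\le H_z(A,B)$. The mixture of $u$ and $H_z$ that lies in $\Phi$ proves (i).

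(ii) For small $\delta$, the point $(\bar r,\bar\theta)$ lies in $[1-2\xi,1+2\xi]^2$. By \eqref{eq:amgm} and \eqref{eq:local}, every member of $U$ and every $H_{z'}$ has value at least $2\bar r$ there. Hence so does every member of $K_0$. By \eqref{eq:amgm}, $H_z\le2\bar r+\delta/2$ if $c$ is small enough.

(iii) Let $\omega_1,\omega_2,\omega_3$ be the values of $\Lambda$ on $AB,A,B$. Then
\[
\Lambda(H_z)=(1-\eta)\psi(r)+\eta\chi(\theta),\qquad \psi(r)=\frac{\omega_1}r+r,\qquad\chi(\theta)=\frac{\omega_2}\theta+\omega_3\theta.
\]
By comparison with the decoys, the event in (iii) forces both $\psi(r)$ and $\chi(\theta)$ to lie within $\sigma=3\delta/\eta$ of their minima over $J$.

If $|\varphi'|\ge k$ on an interval, the set where $\varphi$ is within $\sigma$ of its minimum has length at most $\sigma/k$. If instead $|\varphi''|\ge k$, this set has length at most $4\sqrt{\sigma/k}$. To see this, note that $|\varphi'|\le\sqrt{k\sigma}$ only on an interval of length at most $2\sqrt{\sigma/k}$, and apply the first bound on either side. As $J\subset[0.9,1.1]$, we have three cases.
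\begin{itemize}
\item Suppose $\omega_1\le1/2$. Then $\psi'>1/3$, so the probability is $O(\delta)$.
\item Suppose $\omega_1>1/2$, and $|\omega_2|\ge1/10$ or $|\omega_3|\ge1/4$. Then $\psi''>1/2$. Also $|\chi''|>1/10$ if $|\omega_2|\ge1/10$, and $|\chi'|>1/10$ otherwise. Since $r$ and $\theta$ are independent, the probability is $O(\sqrt\delta)\cdot O(\sqrt\delta)$.
\item Suppose $\omega_1>1/2$, $|\omega_2|<1/10$ and $|\omega_3|<1/4$. Then $\psi>0.9$ and $\chi<0.4$, so $\Lambda(H_z-u_\theta)=(1-\eta)(\psi-\chi)>0.45$. The mixture $P\in\Phi$ of $u_\theta$ and $H_z$ has $\gamma\le1/2$. Hence $\Lambda(H_z-P)>0.2>2\delta$, and the event is empty.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the learner for $K_z$ return the same classifier as the learner for $K_0$, unless $H_z-\delta$ is strictly better on the training set. This is a valid way to break ties.

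(a) Use the randomized classifiers, and let $\delta=\Gamma/n$ for a large constant $\Gamma$. On a sample from any $D_\beta$ that contains all four subgroups, empirical and true profiles coincide. The learner therefore minimizes $P(\widehat A,\widehat B)$, where $\widehat A,\widehat B$ are the scaled empirical odds. By (i), the learner for $K_0$ returns a member of $\Phi$, whose error is exactly $E_0$. Thus $W(R^+)\le E_0+o(1)$ for $K_0$, for any compact $R^+\subset(0,\infty)^2$.

Now train at $\beta_z$. By Chebyshev's inequality for the subgroup counts, the empirical value of $(\bar r,\bar\theta)$ lies within $c\sqrt{\Gamma/n}$ of $z$ with probability at least $1-\eta$, once $\Gamma$ and then $n$ are large. This is uniform in $z$. By (ii), $W(R)\ge(1-\eta)E_1$ for $K_z$. By \eqref{eq:audit} and the choice of $\epsilon_0$, for large $n$ the event $\{\widehat W\ge(1-\eta)E_1\}$ has probability at most $1/3$ under $K_0$, and at least $2/3$ under every $K_z$.

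Consider an arbitrary training set. Each example contributes its weight times either $x_{ys}$ or $1-x_{ys}$, where $(y,s)$ is read from its features. So the objective is a constant plus a linear functional $\Lambda(P)$, determined by the training set. If $\Lambda(1)\le0$, then $H_z-\delta$ is no better than $H_z+\delta$. Otherwise, rescale so that $\Lambda(1)=1$ and apply (iii). In both cases, the two learners disagree for at most an $L\delta$ fraction of $z\in J^2$.

Run an audit with at most $Q$ runs against $K_0$ and against $K_z$, with the same random choices and with $z$ uniform. The training sets submitted against $K_0$ are independent of $z$. The two executions coincide unless the learners disagree on one of those sets. Hence $QL\delta\ge1/3$, which gives $Q=\Omega(n)$.

(b) Use the halfspaces, and let $\delta=\Gamma\sqrt{\log n/n}$. Apply \eqref{eq:uc} to the whole family of halfspaces, so that the event does not depend on $z$. For large $\Gamma$, in each run and with probability $1-O(n^{-2})$, the empirical objective of every $P$, divided by $a_0t$, is within $\delta/5$ of its population value $P(A,B)$. This event has three consequences.
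\begin{itemize}
\item By (i), the learner for $K_0$ returns a member of $\Phi$.
\item By (ii), at $\beta_z$ the learner for $K_z$ returns $H_z-\delta$.
\item The learners can disagree only if $H_z(A,B)\le\min_{K_0}P(A,B)+2\delta$.
\end{itemize}
The first two give the same separation as in (a). Apply (iii) to the third, with $\Lambda$ being evaluation at $(A,B)$. The same coupling gives $Q\,(L\delta+O(n^{-2}))\ge1/3$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:size}]
The limits of the errors follow from \eqref{eq:poly}. A profile with error $E_0$ has $\sum x_{ys}\le E_0/(\alpha p_{10})\to\alpha$, which bounds twice its EODDS. The profile of $H_z-\delta$ tends to $(1,0,0,0)$.

For $\alpha=0.1$, let $t\downarrow0.1$ and $\eta\to0$. Then $a_0\to20/101$. The largest error in $U$ is that of $\lambda B+1/\lambda$, so $E_0/p_{10}\to4/101$. Thus \eqref{eq:gap} can be met with $C=25$ and $\tau_0=0.1$.
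\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first show what a grid certifies about an approximate minimizer of a smoothly varying linear objective.

\begin{proposition}\label{prop:tangent}
Let $w:R^+\to\mathbb R^4$ be twice continuously differentiable, let $M\ge1$, and let $0<h\le\tau/(2M)$. Suppose that $\bar x:R^+\to[0,1]^4$ satisfies
\begin{equation}\label{eq:opt}
w(\beta)\cdot\bar x(\beta)\le w(\beta)\cdot\bar x(\beta')+h^2\qquad\text{for all }\beta,\beta'\in R^+.
\end{equation}
Suppose also that for each $\beta\in R$ there are $\mu\in\mathbb R$ and $e\in\mathbb R^2$, with $|\mu|,\|e\|\le M$, such that $g=\mu w(\beta)-\partial_e w(\beta)$ satisfies $p\le g\le Cp$ coordinatewise. Here $\partial_e$ is the derivative along $e$. Then every finite $h^2$-net $G\subset R^+$ satisfies
\[
\sup_{\beta\in R}p\cdot\bar x(\beta)\le C\max_{\beta'\in G}p\cdot\bar x(\beta')+L'h,
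\]
where $L'$ depends only on $M$ and on bounds for the first two derivatives of $w$.
\end{proposition}

\begin{proof}
Fix $\beta\in R$. The point $\beta+he$ lies in $R^+$, so some $\beta'\in G$ is within $h^2$ of it. Put $d=\bar x(\beta)-\bar x(\beta')$. By \eqref{eq:opt} and Taylor's theorem,
\[
w(\beta)\cdot d\le h^2,\qquad -h^2\le w(\beta')\cdot d=w(\beta)\cdot d+h\,\partial_ew(\beta)\cdot d+O(h^2).
\]
These imply $|w(\beta)\cdot d|=O(h)$ and $\partial_ew(\beta)\cdot d\ge-O(h)$. Hence $g\cdot d\le L'h$. Profiles are non-negative, so
\[
p\cdot\bar x(\beta)\le g\cdot\bar x(\beta)\le g\cdot\bar x(\beta')+L'h\le C\,p\cdot\bar x(\beta')+L'h.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rho}
If $\alpha\le1/2$, then $\alpha^2\le\rho(\beta)\le\alpha^{-2}$ for all $\beta\in(0,1]^2$.
\end{proposition}

\begin{proof}
Let $\kappa=1/\alpha\ge2$. From \eqref{eq:w}, $b\le\kappa$. Both $\bp p_{10}$ and $\bn p_{00}$ are at most $b(p_{11}+p_{01})$, so
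\[
\max(a,1/a)\le\kappa+(1+\kappa)b.
\]
We claim that $1+ab\le\kappa(a+b)$, or equivalently that $(1-\kappa b)/a\le\kappa-b$. If $\kappa b\ge1$, the left side is at most zero and the right side is at least zero. Otherwise,
\[
\frac{1-\kappa b}{a}\le(1-\kappa b)\big(\kappa+(1+\kappa)b\big)\le\kappa-(\kappa^2-\kappa-1)b\le\kappa-b,
\]
where the last step uses $\kappa\ge2$. The same argument with $1/a$ in place of $a$ gives $a+b\le\kappa(1+ab)$. Finally, \eqref{eq:rho} shows that $\rho$ is within a factor $\kappa$ of $(1+ab)/(a+b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) Let $h=\epsilon/\sqrt n$. Choose $G\subset R$ of size $O(n)$ so that every $\beta\in R$ has some $\beta'\in G$ with $\|\log\beta-\log\beta'\|_\infty\le h$. Then $dD_{\beta'}/dD_\beta=e^Z/\mathbb Ee^Z$ with $|Z|\le h$. Hoeffding's lemma gives
\[
\mathrm{KL}(D_\beta\|D_{\beta'})=\log\mathbb Ee^Z-\mathbb EZ\le h^2/2.
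\]
By Pinsker's inequality for $n$ samples, $|F(\beta)-F(\beta')|\le\epsilon/2$.

A run at $\beta'$ yields a test error in $[0,1]$ with mean $F(\beta')$. Median elimination uses $O(n)$ runs to find a point of $G$ whose mean is within $\epsilon/4$ of the largest. Another $O(\epsilon^{-2})$ runs estimate that mean within $\epsilon/8$. With probability at least $2/3$ both steps succeed, and the estimate lies in $[W(R)-7\epsilon/8,\ W(R)+\epsilon/8]$. Output the estimate plus $7\epsilon/8$.

(b), (c) We first find the vectors $g$ required by Proposition~\ref{prop:tangent}. For ERM, $w$ is affine in $\beta$ and $w(1,1)=p$. Taking $\mu=1$ and $e=\beta-(1,1)$ gives $g=p$, so $C=1$.

For reweighing, the Jacobian of $\beta\mapsto(a,b)$ is invertible. So $w$ and its derivatives in $\beta$ span the same space as
\[
(ab,a,b,1),\qquad(b,1,0,0),\qquad(a,0,1,0).
\]
This space is the hyperplane orthogonal to $(1,-b,-a,ab)$. By \eqref{eq:rho}, it contains
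\[
g=\max(1,1/\rho)\,(p_{10},\ \rho p_{11},\ \rho p_{00},\ p_{01}).
\]
We have $p\le g\le\max(\rho,1/\rho)\,p$, so Proposition~\ref{prop:rho} allows $C=\alpha^{-2}$. The coefficients $\mu,e$ are continuous in $(\beta,p)$, and so are bounded in terms of $\alpha$ and $\tau$.

In either case, fix a constant $h\le\tau/(2M)$ with $L'h\le\epsilon/2$, and a net $G$ of size $O(h^{-4})$. Let $\bar x(\beta)$ be the expected profile of the trained classifier, so that $F=p\cdot\bar x$. By \eqref{eq:uc},
\[
w(\beta)\cdot\bar x(\beta)\le\inf_{f\in\mathcal F}w(\beta)\cdot x(f)+O\big(\sqrt{\log n/n}\big).
\]
Each $\bar x(\beta')$ is an average of profiles from $\mathcal F$. Hence \eqref{eq:opt} holds for all $n$ above a constant $n_0$.

Use a constant number of runs to estimate $F$ on all of $G$ within $\epsilon/(4C)$, with probability at least $2/3$. Output $C$ times the largest estimate, plus $3\epsilon/4$. By Proposition~\ref{prop:tangent},
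\[
W(R)\le C\max_GF+\epsilon/2\le\widehat W\le C\,W(R^+)+\epsilon.
\]
For $n\le n_0$, use the audit from (a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eo}}\label{app:eo}

\begin{proof}
The constraints $x_{10}=x_{11}$ and $x_{00}=x_{01}$ do not involve $\beta$. On the feasible set, the error on $D_\beta$ is proportional to $a(\beta)x_{11}+x_{01}$. The test error corresponds to $a_1=a(1,1)$.

Fix $\beta\in R$. Both $a(\beta)$ and $a_1$ lie strictly between $a(\tau/2,1)$ and $a(1,\tau/2)$. So $a(\beta)=\mu a_1+(1-\mu)a(\beta')$ for one of these two corners $\beta'$ and some $\mu\in(0,1]$. Let $x$ and $x'$ be the profiles returned at $\beta$ and $\beta'$, and put $d(a)=a(x_{11}-x'_{11})+x_{01}-x'_{01}$. Optimality gives $d(a(\beta))\le0\le d(a(\beta'))$. Since $d$ is affine, $d(a_1)\le0$. That is, $F(\beta)\le F(\beta')$.
\end{proof}

\end{document}
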